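# Task-Based Graph Signal Compression with Integer Quantization Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited graph signal can be compressed by taking linear samples and quantizing each of them under a total bit budget. Li, Shlezinger, Zhang, Wang and Eldar identified graph Fourier sampling as optimal when the numbers of quantization levels may be real, and handled integer levels by a greedy heuristic. We treat the integer problem in their model, which has a Gaussian signal, additive quantization noise and linear recovery. One-level samples are discarded. Let the quantizer support be $\eta$ standard deviations. For $\eta\ge2$ and every graph, spectrum and budget, Fourier sampling with a suitable integer allocation has error at most $1.045545$ times that of the best linear sampler. At $\eta=2$ this factor cannot be lowered to $1.045540$. As $\eta\to\infty$, the worst-case factor is $1+(0.1305\ldots+o(1))/\eta^2$. If each quantizer uses a whole number of bits and $\eta\ge\sqrt3$, it is exactly $9/8$. For fixed rational $\eta^2$, we also give a fully polynomial approximation scheme for the joint design, and prove that exact design with arbitrary integer levels is NP-hard. The greedy heuristic has an unbounded approximation ratio.

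## I. Introduction

Measurements on networks are often close to bandlimited, so a few linear samples describe them well [1]. To be stored, these samples must be quantized, and the cost of the description is then its number of bits. The sampler and the division of the bits among the samples should therefore be chosen together.

Li et al. [2] cast this problem as task-based quantization [3]. Their main theorem allows real numbers of levels. It states that an optimal sampler then reads the in-band graph Fourier coefficients, and it gives a water-filling allocation. They point out that this design is generally not realizable, and that Fourier sampling need not be optimal for integer levels. For that case they propose a greedy allocation without an approximation guarantee.

Related work fixes or restricts one side of the design. The eigenbasis is optimal for Gaussian transform coding among orthogonal transforms [4], [5]. Integer allocation for a fixed transform is studied in [6], [7]. Khanpour et al. [8] give an additive rounding bound for a fixed sensing matrix. Bernardo et al. [9] use an exact quantizer model, but require uncorrelated quantizer inputs, and Binucci and Banelli [10] optimize real-valued rates. The closest analogue of our question is the work of Palomar and Barbarossa [11] on diagonal MIMO transceivers with discrete constellations. We know of no earlier constant-factor guarantee or complexity classification for the joint problem of [2].

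In this work we remove the real-level hypothesis from the sampling theorem of [2]. We keep its additive-noise model and linear recovery, and discard one-level samples. Our main result turns any design into a Fourier design with integer levels and no larger budget. For quantizer supports of at least two standard deviations, the error grows by less than $4.56\%$, or $0.2$ dB, regardless of the graph, bandwidth, number of samples and budget. At two standard deviations, our upper and lower bounds on the worst-case factor differ by less than $4\cdot10^{-6}$.

We then consider computation. For a fixed support, the optimum over all samplers and integer allocations can be approximated within $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$. Computing it exactly, with arbitrary integer levels, is NP-hard. The greedy rule of [2] can miss it by an arbitrarily large factor.

Section II sets up the model. Section III bounds the loss of Fourier sampling, and Section IV treats algorithms. Section V works out a nearly extremal example, and Section VI concludes. The Appendix contains the proofs.

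Bold symbols denote vectors and matrices, and $\mathbb Z^+=\{1,2,\dots\}$. The *suffix sums* of a finite sequence $(y_i)$ are the numbers $\sum_{i\ge j}y_i$.

## II. System Model

### A. Signal Model

Let $\mathbf U$ be the orthogonal Fourier matrix of a graph with $N$ nodes, and let $\mathbf U_K$ contain its $K$ in-band columns. The observed signal is
$$\mathbf x=\mathbf U_K\mathbf c+\mathbf w,$$
where $\mathbf c\sim\mathcal N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_K^2))$ and $\mathbf w\sim\mathcal N(0,\sigma_0^2\mathbf I)$ are independent, with $\sigma_0>0$. We label the in-band frequencies first, so that $\sigma_1\ge\dots\ge\sigma_K>0$.

The covariance of $\mathbf x$ is $\mathbf U\tilde{\boldsymbol\Lambda}\mathbf U^T$ with $\tilde{\boldsymbol\Lambda}$ diagonal, and $\mathbf z=\tilde{\boldsymbol\Lambda}^{-1/2}\mathbf U^T\mathbf x$ is white. The estimate $\tilde{\mathbf c}=\mathbb E\{\mathbf c\mid\mathbf x\}$ has entries $\sqrt{v_i}\,z_i$, where
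$$v_i=\frac{\sigma_i^4}{\sigma_i^2+\sigma_0^2}.$$
These are the numbers $\lambda_{\boldsymbol\Gamma,i}^2$ of [2]. Every positive nonincreasing sequence $v_1,\dots,v_K$ occurs for suitable $\sigma_i$. We put $v_i=0$ for $i>K$.

### B. Sampling and Quantization Model

The encoder forms $\mathbf y=\boldsymbol\Psi\mathbf x$, where $\boldsymbol\Psi\in\mathbb R^{P\times N}$ is arbitrary and $P\le N$. It quantizes $y_i$ with $m_i$ levels and a support of $\eta$ standard deviations. As in [2], [3], overload is neglected, and the dithered quantizer is modeled as outputting $y_i+e_i$. The errors have zero mean, are uncorrelated with each other and with $(\mathbf c,\mathbf x)$, and satisfy
$$\mathbb E\{e_i^2\}=\frac{a\,\mathbb E\{y_i^2\}}{m_i^2},\qquad a\triangleq\frac{2\eta^2}{3}.\tag{1}$$

A one-level quantizer has constant output and is called inactive in [2]. We discard its sample. Applying (1) to it would create information from nothing: $P$ zero-bit copies of the first Fourier coefficient would reduce its error from $v_1$ to $av_1/(a+P)$. Accordingly, define
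$$s(1)=0,\qquad s(m)=m^2\ \ (m>1),\qquad t(m)=a+s(m).$$

### C. Problem Formulation

Let $\mathcal M$ be the set of allowed levels. It is either $\mathbb Z^+$ (*integer levels*) or $\{1,2,4,\dots\}$ (*whole bits*). Let $\mathbf y_Q$ collect the retained quantizer outputs. For $M\in\mathbb Z^+$, problem (P2) of [2] is
$$D^*=\min_{\boldsymbol\Psi,\boldsymbol\Phi,\mathbf m}\mathbb E\{\|\tilde{\mathbf c}-\boldsymbol\Phi\mathbf y_Q\|^2\}\quad\text{s.t.}\quad\prod_{i=1}^Pm_i\le M,\ \ m_i\in\mathcal M.\tag{P}$$
We call the objective the MSE. The total error in $\mathbf c$ adds a design-independent constant to it, so our upper bounds on ratios also hold for the total error.

A *Fourier design* samples with the first $\min(K,P)$ rows of $\mathbf U_K^T$. We write $D_{\rm F}$ for the least MSE of a Fourier design satisfying the constraints of (P). Clearly $D^*\le D_{\rm F}$.

## III. Fourier Sampling with Integer Quantization Levels

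In Subsection III-A we eliminate the matrices from (P). Subsection III-B gives the main theorem, and Subsection III-C shows how tight it is.

### A. Equivalent Optimization Problem

Call a pair $(\mathbf m,\boldsymbol\alpha)\in\mathcal M^P\times[0,\infty)^P$ *admissible* if $m_1\ge\dots\ge m_P$, $\prod_im_i\le M$, and
$$\sum_{i\ge j}\alpha_i\le\sum_{i\ge j}s(m_i),\qquad j=1,\dots,P.\tag{2}$$
Define
$$F(\boldsymbol\alpha)=\sum_{i\le P}\frac{av_i}{a+\alpha_i}+\sum_{i>P}v_i.$$
The following is the majorization argument of [2, Prop. 1], adapted to discarded samples.

**Lemma 1.** *Every feasible design with sorted levels $\mathbf m$ has MSE at least $F(\boldsymbol\alpha)$ for some admissible $(\mathbf m,\boldsymbol\alpha)$. Conversely, every admissible pair yields a design with levels $\mathbf m$ and MSE at most $F(\boldsymbol\alpha)$. A Fourier design with levels $\mathbf m$ has MSE $F(s(m_1),\dots,s(m_P))$.*

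*Proof:* See Appendix A.

Thus $D^*$ is the minimum of $F$ over admissible pairs.

### B. Compression System Design

For $m\ge3$, let
$$\rho_m^2=\frac{(2m-1)\,t(m+1)}{(2m+1)\,t(m-1)}.$$
Define $\rho(\eta)>1$ and $C(\eta)$ by
$$\rho(\eta)^2=\max\left\{\sup_{m\ge3}\rho_m^2,\ \frac{a+16}{3a},\ \frac{4(a+4)(a+16)}{7a(a+9)},\ \frac{16(a+4)^2}{49a^2}\right\},\qquad C(\eta)=\frac{(1+\rho(\eta))^2}{4\rho(\eta)}.\tag{3}$$

**Theorem 1.** *In problem (P), the following hold for every graph, spectrum, $K$, $P$ and $M$.*

1. *For integer levels and every $\eta>0$, we have $D_{\rm F}\le C(\eta)D^*$. For every $\eta\ge2$,*
$$C(\eta)\le C(2)=\frac12+\frac{5}{2\sqrt{21}}<1.045545.$$
2. *For whole bits and $\eta\ge\sqrt3$, we have $D_{\rm F}\le\frac98D^*$.*

*Proof:* See Appendix C.

The competing design may use a non-orthogonal sampler, more than $K$ samples, and any allocation. The proof converts the difference $\alpha_i-s(m_i)$ into a fractional number of steps along a ladder of levels, and rounds these numbers jointly.

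To define the ladder, assign to every allowed level $m\ge2$ two allowed levels $m^-<m<m^+$, and put $\Delta_m^\pm=|s(m^\pm)-s(m)|$.

**Lemma 2.** *Let $\rho\ge1$. Suppose there are positive numbers $\kappa_m$, nondecreasing in $m$, and $\theta_m$, nonincreasing in $m$, such that for all allowed $m\ge2$,*
$$\ln(m^+/m)\le\theta_m\le\ln(m/m^-),\tag{4}$$
$$\Delta_m^-\le\kappa_m\le\Delta_m^+,\tag{5}$$
$$\frac{t(m)\Delta_m^-}{\rho\,t(m^-)}\le\kappa_m\le\frac{\rho\,t(m)\Delta_m^+}{t(m^+)}.\tag{6}$$
*Then for every admissible $(\mathbf m,\boldsymbol\alpha)$ there is a random $\hat{\mathbf m}\in\mathcal M^P$, taking at most $P+1$ values, such that $\prod_i\hat m_i\le\prod_im_i$ always and*
$$\mathbb E\left\{\frac1{t(\hat m_i)}\right\}\le\frac{(1+\rho)^2}{4\rho}\cdot\frac1{a+\alpha_i},\qquad i=1,\dots,P.$$

*Proof:* See Appendix B.

The rounding device is Madow's systematic sampling [12], and the constant has the form familiar from Kantorovich's inequality. Trying the at most $P+1$ outcomes makes the conversion deterministic.

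### C. Tightness of the Bounds

Let $C^*(\eta)$ be the supremum of $D_{\rm F}/D^*$ over all instances with integer levels.

**Theorem 2.**

1. *At $\eta=2$,*
$$1.045540<\frac{115}{55+12\sqrt{21}}\le C^*(2)<1.045545.$$
2. *As $\eta\to\infty$, both $C^*(\eta)$ and $C(\eta)$ equal*
$$1+\frac{9(2\sqrt3-3)}{32\,\eta^2}+o(\eta^{-2}).$$
3. *For whole bits and every $\eta\ge\sqrt3$, the supremum of $D_{\rm F}/D^*$ is exactly $9/8$.*

*Proof:* See Section V for the first part and Appendix D for the others.

## IV. Design Algorithms

We now turn to finding a good allocation. Subsection IV-A examines the greedy rule of [2], Subsection IV-B gives an approximation scheme, and Subsection IV-C proves hardness. In the last two, $\eta^2$ is a fixed rational number, and the input consists of $P$, rational $v_1,\dots,v_K$, and $M$ in binary.

### A. The Greedy Allocation

Algorithm 1 of [2] starts with all levels equal to one. It repeatedly increments a level that maximizes $v_im_i/(a+m_i^2)^2$, and returns the last allocation within the budget.

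**Proposition 1.** *Fix $\eta>0$ and $R\ge1$, and take $K=P=2$ and $(v_1,v_2)=(R^6,1)$ with integer levels. As $M\to\infty$, every design using the greedy allocation has MSE at least $(R/4-o(1))D_{\rm F}$.*

*Proof:* See Appendix E.

### B. An Approximation Scheme

The following dynamic program tracks the slack in (2) from the last index to the first. It scales costs as in restricted shortest path algorithms [13].

**Algorithm 1.** Given $0<\epsilon\le1$, set $q=\lceil4(P+2)/\epsilon\rceil$, $\beta=1-1/q$, $h=1/\lceil q/a\rceil$, $S=PM^2$ and $V=\sum_iv_i$.

1. Let $\mathcal L=\{\lceil M\beta^k\rceil:k\ge0\}$. For whole bits, let $\mathcal L$ be the powers of two up to $M$. Let $\mathcal R=\{0\}\cup\{S\beta^k:k\ge0,\ S\beta^k\ge h\beta^{P+2}\}$.
2. Form a layered graph with start node $(P+1,1,0)$ and nodes $(j,m,r)$, where $1\le j\le P$, $m\in\mathcal L$ and $r\in\mathcal R$. Draw an arc from $(j+1,m,r)$ to $(j,m',r')$ if $m'\ge m$ and $\alpha_j\triangleq r+s(m')-r'\ge0$. Give it cost $av_j/(a+\alpha_j)$ and multiplier $m'$.
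3. For each $T=2^{-k}V$ with integer $0\le k\le\log_2(1+S/a)$, round all costs up to multiples of $T/q$. For each node and each total rounded cost in $\{0,T/q,\dots,2T\}$, compute a path from the start with the least product of multipliers.
4. Among the computed paths that reach layer 1 with product at most $M$, return one with the least $F(\boldsymbol\alpha)$.

**Theorem 3.** *For integer levels or whole bits, Algorithm 1 returns an admissible pair with $F(\boldsymbol\alpha)\le(1+\epsilon)D^*$. Its running time is polynomial in $P$, the input length and $1/\epsilon$. With $\mathcal R$ replaced by $\{0\}$, it returns a Fourier design with MSE at most $(1+\epsilon)D_{\rm F}$.*

*Proof:* See Appendix F.

The sampler for the returned pair is given by (8) in Appendix A.

### C. Hardness of Exact Design

**Theorem 4.** *For integer levels and every fixed rational $\eta^2>0$, it is NP-hard to decide whether $D^*\le T$ for a given rational $T$, even when $P=K$. The same holds for $D_{\rm F}$.*

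*Proof:* See Appendix G.

### D. Discussion

Without rounding, our argument recovers the sampling statement of [2, Thm. 1] for designs whose real levels satisfy $m_i\ge2$. Lemma 1 applies unchanged to real levels. Put $\hat m_i=(m_i^2+\alpha_i)/(2m_i)\ge1$. Then $s(\hat m_i)\ge\alpha_i$, and by (7) below,
$$\sum_i\ln\frac{\hat m_i}{m_i}\le\sum_i\frac{\alpha_i-m_i^2}{2m_i^2}\le0.$$
So a real-level Fourier design is at least as good. Theorems 1 and 2 measure what integrality changes in this statement.

All our results concern the model (1) with linear recovery. They make no claim about overload effects or nonlinear decoders.

## V. Numerical Example

Take $\eta=2$, $K=P=5$, $M=32$ and $\mathbf v=(7,7,3,3,3)$. Then $a/t(m)=8/(8+3m^2)$ for $m\ge2$.

Since $\mathbf v$ is sorted, it suffices to consider sorted allocations. Every feasible one with at least three active samples is dominated entrywise by a row of the following table.

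| Levels | Fourier MSE |
|---|---|
| $(2,2,2,2,2)$ | $9.2$ |
| $(4,2,2,2,1)$ | $9.2$ |
| $(4,4,2,1,1)$ | $9.2$ |
| $(5,3,2,1,1)$ | $8.8+56/83$ |
| $(3,3,3,1,1)$ | $6+136/35$ |
| $(8,2,2,1,1)$ | $10.28$ |

With at most two active samples, $m_2\le5$ and the MSE is at least $9+56/83$. Hence $D_{\rm F}=46/5$.

Now use five two-level quantizers with the mixing (9) of Appendix D. This gives $\boldsymbol\alpha\approx(5.74,5.74,2.84,2.84,2.84)$, which is nonnegative, and
$$D^*\le\frac2{25}\left(2\sqrt7+3\sqrt3\right)^2=\frac2{25}\left(55+12\sqrt{21}\right).$$
Therefore $D_{\rm F}/D^*\ge115/(55+12\sqrt{21})=1.0455409\ldots$. Together with Theorem 1, this proves the first part of Theorem 2.

## VI. Conclusions

In the additive-noise model with linear recovery, Fourier sampling remains nearly optimal for integer levels. Its loss is below $0.2$ dB when the quantizer support is at least two standard deviations. The remaining loss can be made arbitrarily small by a fully polynomial scheme, while exact optimization is NP-hard. We have determined $C^*(\eta)$ asymptotically, and to five decimal places at $\eta=2$. Its exact value at finite $\eta$ remains open.

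## Appendix

We repeatedly use summation by parts in the following form. If all suffix sums of $(y_i)$ are nonpositive and $0\le\omega_1\le\omega_2\le\cdots$, then
$$\sum_{i\ge j}\omega_iy_i=\omega_j\sum_{i\ge j}y_i+\sum_{l>j}(\omega_l-\omega_{l-1})\sum_{i\ge l}y_i\le0.\tag{7}$$

### A. Proof of Lemma 1

Rescale each nonzero active sample to have variance $s(m_i)$. By (1), its noise variance becomes $a$. The decoder thus effectively observes $\mathbf B\mathbf z$ in white noise of variance $a$. Row $i$ of $\mathbf B$ has squared norm $s(m_i)$, or is zero if the sample is zero or discarded. With $\mathbf V=\mathrm{diag}(v_1,\dots,v_N)$, the best linear decoder has MSE
$$a\,\mathrm{Tr}\left(\mathbf V(a\mathbf I+\mathbf B^T\mathbf B)^{-1}\right).$$

We use three standard facts [14, Ch. 9].

- The eigenvalues of a real symmetric matrix majorize its diagonal (Schur).
- Every vector majorized by $\boldsymbol\alpha$ is the diagonal of $\mathbf O\,\mathrm{diag}(\boldsymbol\alpha)\mathbf O^T$ for some orthogonal $\mathbf O$ (Horn).
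- The trace of a product of two positive semidefinite matrices is at least the sum of products of their oppositely ordered eigenvalues.

Let $\alpha_1\ge\dots\ge\alpha_P$ be the eigenvalues of $\mathbf B\mathbf B^T$. The first fact gives (2), and the third shows that the MSE is at least $F(\boldsymbol\alpha)$.

Conversely, take an admissible pair. Sort $\boldsymbol\alpha$ in nonincreasing order, and raise $\alpha_1$ until (2) is an equality for $j=1$. Neither step violates (2) or increases $F$. Now $\boldsymbol\alpha$ majorizes $(s(m_i))_i$. With $\mathbf O$ from the second fact, set
$$\boldsymbol\Psi=\mathbf O\,\big[\mathrm{diag}(\sqrt{\alpha_1},\dots,\sqrt{\alpha_P})\ \ \mathbf 0\big]\,\tilde{\boldsymbol\Lambda}^{-1/2}\mathbf U^T.\tag{8}$$
Sample $i$ has variance $s(m_i)$, and $\mathbf B^T\mathbf B=\mathrm{diag}(\boldsymbol\alpha,\mathbf 0)$. The MSE is therefore $F(\boldsymbol\alpha)$. Taking $\mathbf O=\mathbf I$ and $\alpha_i=s(m_i)$ gives the formula for Fourier designs. ∎

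### B. Proof of Lemma 2

*Ladders.* For $m\ge2$ and $k\ge0$, let $\ell_m(k)$ be the result of applying $n\mapsto n^+$ to $m$ a total of $k$ times. Define $\ell_m(-k)$ likewise using $n\mapsto n^-$, for $k\le k_0(m)$, the number of steps needed to reach 1.

An upward step starts from a level $n\ge m$. By (4), (5) and monotonicity, it raises $s$ by at least $\kappa_m$ and the logarithm of the level by at most $\theta_m$. A downward step starts from $n\le m$. It lowers $s$ by at most $\kappa_m$ and the logarithm by at least $\theta_m$. Hence, for all $k\ge-k_0(m)$,
$$s(\ell_m(k))\ge s(m)+k\kappa_m,\qquad\ln\frac{\ell_m(k)}m\le k\theta_m.\tag{B.1}$$
In particular, $s(m)\le k_0(m)\kappa_m$.

*Rounding.* If $m_i=1$, then (2) forces $\alpha_i=0$, and we set $\hat m_i=1$. Let $1,\dots,p$ be the other indices, and put
$$\bar k_i=\frac{\alpha_i-s(m_i)}{\kappa_{m_i}}\ge-k_0(m_i),\qquad S_j=\sum_{i=j}^p\bar k_i,\qquad S_{p+1}=0.$$
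The weights $1/\kappa_{m_i}$ are nondecreasing in $i$, so (2) and (7) give $S_j\le0$.

Draw $\xi$ uniformly from $[0,1)$ and define
$$k_i=\lfloor S_i+\xi\rfloor-\lfloor S_{i+1}+\xi\rfloor,\qquad\hat m_i=\ell_{m_i}(k_i).$$
Then $k_i\in\{\lfloor\bar k_i\rfloor,\lceil\bar k_i\rceil\}$, so $\hat m_i$ is defined, and $\mathbb E\{k_i\}=\bar k_i$. Each floor changes at most once as $\xi$ varies, so there are at most $P+1$ outcomes.

The suffix sums of $(k_i)$ are $\lfloor S_j+\xi\rfloor\le0$, and $\theta_{m_i}$ is nondecreasing in $i$. By (B.1) and (7),
$$\sum_{i\le p}\ln\frac{\hat m_i}{m_i}\le\sum_{i\le p}\theta_{m_i}k_i\le0.$$

*Error.* Fix $i\le p$ and drop the index. Note that $a+\alpha=t(m)+\bar k\kappa_m$.

Suppose $\bar k=k+u$ with an integer $k\ge0$ and $u\in[0,1)$. Let $n=\ell_m(k)$ and $y=u\Delta_n^+/t(n^+)$. Then $\hat m=n^+$ with probability $u$, and $\hat m=n$ otherwise. Using (B.1), $\kappa_m\le\kappa_n$ and (6),
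$$\mathbb E\left\{\frac1{t(\hat m)}\right\}=\frac{1-y}{t(n)},\qquad a+\alpha\le t(n)+u\kappa_n\le t(n)(1+\rho y).$$

Suppose instead that $\bar k=-(k+u)$ with an integer $k\ge0$ and $u\in(0,1]$. Then $k<k_0(m)$, so $n=\ell_m(-k)\ge2$. Let $y=u\kappa_n/t(n)$. Now $\hat m=n^-$ with probability $u$, and $\hat m=n$ otherwise. Using (6), (B.1) and $\kappa_n\le\kappa_m$,
$$\mathbb E\left\{\frac1{t(\hat m)}\right\}=\frac{1+u\Delta_n^-/t(n^-)}{t(n)}\le\frac{1+\rho y}{t(n)},\qquad a+\alpha\le t(n)(1-y).$$

In both cases,
$$(a+\alpha)\,\mathbb E\left\{\frac1{t(\hat m)}\right\}\le(1-y)(1+\rho y)\le\frac{(1+\rho)^2}{4\rho}.\qquad∎$$

### C. Proof of Theorem 1

Apply Lemma 2 to an optimal admissible pair. The Fourier design with levels $\hat{\mathbf m}$ is always feasible, and its expected MSE is at most $\frac{(1+\rho)^2}{4\rho}D^*$. Some outcome is no worse than this average. It remains to supply the ladders.

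*Integer levels.* Let $\rho=\rho(\eta)$ and $m^-=m-1$. For $m\ge3$, take
$$m^+=m+1,\qquad\theta_m=\frac1m,\qquad\kappa_m=(2m+1)\min\left\{1,\frac{\rho\,t(m)}{t(m+1)}\right\}.$$
For $m=2$, take
$$2^+=4,\qquad\theta_2=\ln2,\qquad\kappa_2=4\max\left\{1,\frac{a+4}{\rho a}\right\}.$$
Condition (4) and the monotonicity of $\theta_m$ are immediate.

Let $m\ge3$, so that $\Delta_m^\pm=2m\pm1$. The upper bounds in (5) and (6) hold by definition. Write $t=t(m)$, $t_\pm=t(m\pm1)$ and $b=(2m-1)/(2m+1)$. The lower bounds follow from
$$\rho^2\ge\frac{bt_+}{t_-},\qquad\rho\ge\frac{bt_+}{t},\qquad\rho\ge\frac{bt}{t_-}.$$
The first of these is $\rho\ge\rho_m$. It implies the other two provided that $b\le t_+t_-/t^2\le1/b$. To check this, note that $t_+t_-=t^2+2t+1-4m^2$ and $t\ge m^2\ge2m+1$. Hence
$$\left|\frac{t_+t_-}{t^2}-1\right|\le\frac2t\le\frac2{2m+1},$$
which suffices. Also, $\kappa_m\le2m+1\le\kappa_{m+1}$ by (5).

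For $m=2$ we have $\Delta_2^-=4$ and $\Delta_2^+=12$. The lower bounds in (5) and (6) hold by definition. The upper bound in (6) follows from
$$\rho^2\ge\frac{a+16}{3a}\ge\left(\frac{a+16}{3(a+4)}\right)^2.$$
The last two entries of the maximum in (3) give
$$\frac{4(a+4)}{\rho a}\le\min\left\{\frac{7\rho(a+9)}{a+16},\,7\right\}=\kappa_3.$$
Since $\kappa_3\ge5$, we get $\kappa_2\le\kappa_3\le7<12$. This completes (5) and the monotonicity of $\kappa_m$.

Every entry of the maximum in (3) decreases with $a$, so $C(\eta)$ is nonincreasing. At $\eta=2$ we have $a=8/3$. The last three entries are then $7/3$, $16/7$ and $100/49$. Moreover $\rho_3^2=2$, $\rho_4^2=83/45$, and $\rho_m^2\le((m+1)/(m-1))^2\le9/4$ for $m\ge5$. Thus $\rho(2)^2=7/3$, which gives the stated value of $C(2)$.

*Whole bits.* Take $m^-=m/2$, $m^+=2m$, $\theta_m=\ln2$, $\kappa_m=\frac32m^2$ and $\rho=2$. Here $\Delta_m^+=3m^2$ and $t(2m)\le4t(m)$ for all $m\ge2$. For $m\ge4$, also $\Delta_m^-=\frac34m^2$ and $t(m)\le4t(m/2)$. These give (4)–(6), except for the lower bounds at $m=2$. Those read $4\le6$ and $2(a+4)/a\le6$, and they hold for $a\ge2$, that is, for $\eta\ge\sqrt3$. The resulting factor is $9/8$. ∎

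### D. Proof of Theorem 2

We use the equal-level water-filling of [3, Thm. 1]. If $P=K$ and all levels equal $m\ge2$, set
$$a+\alpha_i=\frac{K\,t(m)\sqrt{v_i}}{\sum_j\sqrt{v_j}},\qquad\text{so that}\qquad F(\boldsymbol\alpha)=\frac{a\left(\sum_j\sqrt{v_j}\right)^2}{K\,t(m)}.\tag{9}$$
The vector $\boldsymbol\alpha$ is nonincreasing with mean $m^2$, so it satisfies (2). The pair is admissible whenever $\alpha_K\ge0$ and $m^K\le M$.

*Part 2, asymptotics of $C(\eta)$.* Direct calculation gives
$$\rho_m^2-1=\frac{2(3m^2-a-1)}{(2m+1)(a+(m-1)^2)}.$$
This is positive only if $m>\sqrt{a/3}$. Uniformly in that range, as $a\to\infty$,
$$\sqrt a\,(\rho_m^2-1)=g(m/\sqrt a)+o(1),\qquad g(\tau)=\frac{3\tau^2-1}{\tau(1+\tau^2)}.$$
The maximum of $g$ on $(0,\infty)$ is at $\tau_0^2=1+2/\sqrt3$, where $g(\tau_0)^2=6\sqrt3-9$. The other entries in (3) are less than one for large $a$. Hence
$$C(\eta)-1=\frac{(\rho-1)^2}{4\rho}\sim\frac{6\sqrt3-9}{16a}=\frac{9(2\sqrt3-3)}{32\eta^2}.$$

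*Part 2, lower bound.* Take $m=\lfloor\tau_0\sqrt a\rfloor$, $K=P=2$, $M=m^2$ and $\mathbf v=(\rho_m^2,1)$. Let $d(x)=a/(a+x^2)$ and $f(m_1,m_2)=\rho_m^2d(m_1)+d(m_2)$. The Fourier MSE is at least $f$, with equality at $(m,m)$. We claim that $(m,m)$ minimizes $f$ over feasible allocations when $a$ is large.

We may assume $m_1=m+j$ with $j\ge1$ and $m_1\ge m_2$. Put $r=m_1/m$, $\nu=\min\{1,j/m\}$ and $\tau=m/\sqrt a\in[1.4,1.5]$. Then $m_2\le m/r$, and
$$d(mr)+d(m/r)=1-\frac{\tau^4-1}{1+\tau^4+\tau^2(r^2+r^{-2})}.$$
Since $r^2+r^{-2}-2\ge(r-1)^2$, this is at least $2d(m)+A_1\nu^2$ for an absolute constant $A_1>0$. Also $(\rho_m^2-1)(d(m)-d(mr))\le A_2\nu/m$ for an absolute constant $A_2>0$. So $f(m_1,m_2)\ge f(m,m)$ whenever $j,m\ge J\triangleq\lceil A_2/A_1\rceil$.

If $j<J$ and $m>J^2$, then $(m+j)(m-j+1)>m^2$, so $m_2\le m-j$. The function $d$ is convex on $[\sqrt{a/3},\infty)$. For large $a$, the function $j\mapsto f(m+j,m-j)$ is therefore convex on $[0,J]$. By the definition of $\rho_m$, its values at $0$ and $1$ coincide, so it is nondecreasing on $[1,J]$. This proves the claim.

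Since $\rho_m\to1$, the vector in (9) is nonnegative for large $a$. We obtain
$$\frac{D_{\rm F}}{D^*}\ge\frac{2(1+\rho_m^2)}{(1+\rho_m)^2}=1+\left(\frac{\rho_m-1}{\rho_m+1}\right)^2=1+\frac{6\sqrt3-9+o(1)}{16a}.$$

*Part 3.* Take $K=P=3$, $\mathbf v=(4,1,1)$ and $M=m^3$, with $m\to\infty$ through powers of two. By (9), $D^*\le16a/(3t(m))$ for large $m$.

Since $D_{\rm F}\le6a/t(m)$, all levels of an optimal Fourier design tend to infinity. Write them as $2^{k_i}m$, with $\sum_ik_i\le0$. For integers $k$ we have $4^{1-k}\ge4-3k$ and $4^{-k}\ge1-3k$. Hence
$$D_{\rm F}=(1+o(1))\frac a{m^2}\left(4^{1-k_1}+4^{-k_2}+4^{-k_3}\right)\ge(6-o(1))\frac a{m^2}.$$
So $D_{\rm F}/D^*\ge9/8-o(1)$, matching Theorem 1. ∎

### E. Proof of Proposition 1

Let $\psi(m)=m/(a+m^2)^2$, which is positive and asymptotic to $m^{-3}$. Both greedy levels $m_1,m_2$ tend to infinity with $M$, since a bounded level would eventually have the larger score.

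For large $n$, we have $\psi(n)=\min_{1\le m\le n}\psi(m)$. The last increment of each level therefore gives
$$R^6\psi(m_1-1)\ge\psi(m_2),\qquad\psi(m_2-1)\ge R^6\psi(m_1).$$
Thus $m_1/m_2\to R^2$, and $m_1m_2\le M$ gives $m_1^2+m_2^2\le(2+o(1))R^2M$. By Lemma 1, every design with these levels has MSE at least
$$\frac{aR^6}{a+m_1^2+m_2^2}\ge(1-o(1))\frac{aR^4}{2M}.$$
The Fourier design with levels $\lfloor R^{3/2}\sqrt M\rfloor$ and $\lfloor R^{-3/2}\sqrt M\rfloor$ has MSE $(2+o(1))aR^3/M$. ∎

### F. Proof of Theorem 3

A path to layer 1 defines sorted levels and a nonnegative $\boldsymbol\alpha$. The slack in the $j$th inequality of (2) is the last coordinate of its node in layer $j$. So every such path with product at most $M$ gives an admissible pair.

Take an optimal pair $(\mathbf m,\boldsymbol\alpha)$. Round each $\alpha_i$ down to a multiple $\bar\alpha_i$ of $h$. Since $h\le a/q$, we have $a+\bar\alpha_i\ge\beta(a+\alpha_i)$. Since $1/h$ is an integer, the slacks
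$$r_j=\sum_{i\ge j}\big(s(m_i)-\bar\alpha_i\big)$$
lie in $\{0\}\cup[h,S]$. We can therefore choose $r_j'\in\mathcal R$ with
$$\beta^{P-j+3}r_j\le r_j'\le\beta^{P-j+2}r_j,$$
and we set $r_{P+1}=r'_{P+1}=0$.

Let $m_j'$ be the largest element of $\mathcal L$ not exceeding $m_j$. These levels are sorted, and $m_j'>\beta m_j$. As $\beta>1/2$, active levels stay active, so $s(m_j')\ge\beta^2s(m_j)$. Consequently,
$$\alpha_j'\triangleq r_{j+1}'+s(m_j')-r_j'\ge\beta^{P-j+2}\big(r_{j+1}+s(m_j)-r_j\big)\ge\beta^{P+1}\bar\alpha_j.$$
The nodes $(j,m_j',r_j')$ thus form a path with product at most $M$, and
$$F(\boldsymbol\alpha')\le\beta^{-P-2}D^*\le\frac{D^*}{1-\epsilon/4}\le(1+\epsilon/2)D^*.$$

Since $aV/(a+S)\le D^*\le V$, one of the values tried satisfies $D^*\le T\le2D^*$. For it, rounding adds at most $PT/q\le\epsilon D^*/2$ to the cost of this path, and the rounded total is at most $2T$. The dynamic program stores a path with the same endpoint and rounded cost, and with no larger product. That path has $F\le(1+\epsilon)D^*$.

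We have $|\mathcal L|=O(q\log 2M)$ and $|\mathcal R|=O(P+q\log(S/h))$. There are $2q+1$ rounded costs and $O(1+\log(1+S/a))$ values of $T$. All numbers are rationals of polynomial length, so the running time is polynomial.

When $\mathcal R=\{0\}$, every path has $\alpha_j=s(m_j)$. The same argument then applies to a sorted optimal Fourier allocation, with $D_{\rm F}$ in place of $D^*$. ∎

### G. Proof of Theorem 4

*The source problem.* We reduce from PARTITION [15], which asks whether positive integers $b_1,\dots,b_n$ have a signed sum equal to zero. We first make the numbers distinct and odd, by a pairing device like that of even–odd partition [16]. With $B=\sum_jb_j$ and $K=2n$, put
$$h_{2j-1}=(2B+1)3^j,\qquad h_{2j}=h_{2j-1}+2b_j.$$
These are odd and strictly increasing. A signed sum of them has the form
$$2(2B+1)\sum_j\chi_j3^j+2\sum_j\pm b_j,\qquad\chi_j\in\{-1,0,1\},$$
where $\chi_j=0$ exactly when the $j$th pair has opposite signs. It vanishes if and only if all $\chi_j=0$ and $\sum_j\pm b_j=0$. So the two partition instances are equivalent.

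*The instance.* Let $W=Kh_K$ and $L=\frac12R\prod_ih_i$, with $R$ odd. Write $O_*(X)$ for a quantity of absolute value at most $(AW)^AX$ whenever $L\ge(AW)^A$, where $A$ depends only on $\eta$. We use finitely many such estimates. Taking $R$ above a sufficiently large fixed power of $W$, depending on $\eta$, makes all the comparisons below valid and keeps the bit length polynomial.

Put $P=K$ and
$$\mu_i=\frac L{h_i}\in\mathbb Z+\tfrac12,\qquad\varepsilon_i=\frac a{\mu_i^2},\qquad v_i=\frac{(a+\mu_i^2)^2}{a\mu_i^2},$$
$$M=\Big\lfloor\prod_i\mu_i\Big\rfloor,\qquad T=K+\sum_i\varepsilon_i+\frac{1+\frac34\sum_ih_i^2}{L^2}.$$
The $v_i$ are decreasing because $\mu_i^2>a$. With $y_i=\alpha_i/\mu_i^2$,
$$F(\boldsymbol\alpha)=\sum_i\frac{(1+\varepsilon_i)^2}{\varepsilon_i+y_i}.$$
For integer levels $m_i=\mu_i+\delta_i$ with $\delta_i=O_*(1)$, we have $m_i/\mu_i=1+\delta_ih_i/L$. Taylor expansion gives
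$$F(m_1^2,\dots,m_K^2)-T=-\frac2L\sum_i\delta_ih_i+\frac{3\sum_i(\delta_i^2-\frac14)h_i^2-1}{L^2}+O_*(L^{-3}).\tag{G.1}$$

*A partition gives $D_{\rm F}\le T$.* Choose $\delta_i=\pm\frac12$ with $\sum_i\delta_ih_i=0$. By the AM–GM inequality, $\prod_im_i\le\prod_i\mu_i$. The left side is an integer, so it is at most $M$. The right side of (G.1) is negative.

*$D^*\le T$ gives a partition.* Let $(\mathbf m,\boldsymbol\alpha)$ be admissible with $F(\boldsymbol\alpha)\le T=K+O_*(L^{-2})$. Each term of $F$ is at most $K+1$, so $y_i\ge1/(2K+2)$. In particular, all samples are active. Since $(1+\varepsilon_i)^2/(\varepsilon_i+y_i)\ge1/y_i-\varepsilon_i/y_i^2$, we get
$$\sum_i\frac1{y_i}\le K+O_*(L^{-2}).$$

Put $u_i=\alpha_i/m_i^2$. By (2) and (7), $\sum_iu_i\le K$. The budget gives $\sum_i\ln y_i\le\sum_i\ln u_i$. With $\phi(y)=y-1-\ln y\ge0$, these three inequalities yield
$$\sum_i\big(\phi(1/y_i)+\phi(u_i)\big)\le O_*(L^{-2}).$$
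Thus $y_i$ and $u_i$ are $1+O_*(L^{-1})$. So is $m_i/\mu_i=\sqrt{y_i/u_i}$, and hence $\delta_i=m_i-\mu_i=O_*(1)$.

The weights
$$\omega_i=\frac{av_i}{(a+m_i^2)^2}=\frac{h_i^2}{L^2}\big(1+O_*(L^{-1})\big)$$
are increasing in $i$, because the $h_i$ are increasing integers. Convexity and (7) now give
$$F(\boldsymbol\alpha)\ge F(m_1^2,\dots,m_K^2)-\sum_i\omega_i(\alpha_i-m_i^2)\ge F(m_1^2,\dots,m_K^2).$$
So the left side of (G.1) is nonpositive.

The budget also gives
$$0\ge\sum_i\ln\left(1+\frac{\delta_ih_i}L\right)=\frac1L\sum_i\delta_ih_i+O_*(L^{-2}).$$
Since $\sum_i\delta_ih_i\in\frac12\mathbb Z$, this sum is nonpositive. If it were negative, the first term of (G.1) would be at least $1/L$, and (G.1) would be positive. So it is zero. If some $|\delta_i|\ge3/2$, the second term would be at least $5/L^2$, again a contradiction. Hence all $\delta_i=\pm\frac12$, and they define a partition.

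Since $D^*\le D_{\rm F}$, each of $D^*\le T$ and $D_{\rm F}\le T$ is equivalent to the existence of a partition. ∎

## References

[1] S. Chen, R. Varma, A. Sandryhaila, and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," *IEEE Trans. Signal Process.*, vol. 63, no. 24, 2015.

[2] P. Li, N. Shlezinger, H. Zhang, B. Wang, and Y. C. Eldar, "Task-based graph signal compression," arXiv:2110.12387, 2021.

[3] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," *IEEE Trans. Signal Process.*, vol. 67, no. 20, 2019.

[4] J. J. Y. Huang and P. M. Schultheiss, "Block quantization of correlated Gaussian random variables," *IEEE Trans. Commun. Syst.*, vol. 11, no. 3, 1963.

[5] V. K. Goyal, J. Zhuang, and M. Vetterli, "Transform coding with backward adaptive updates," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[6] Y. Medan, "An optimal integer allocation scheme for sub-band coding of speech," in *Proc. European Conf. Speech Technology*, 1987.

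[7] B. Farber and K. Zeger, "Quantization of multiple sources using nonnegative integer bit allocation," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[8] C. Khanpour, D. Turizo, and S. Talkington, "Making every bit count for A-optimal state estimation," arXiv:2604.01211, 2026.

[9] N. I. Bernardo, J. Zhu, Y. C. Eldar, and J. Evans, "Design and analysis of hardware-limited non-uniform task-based quantizers," arXiv:2208.07525, 2022.

[10] F. Binucci and P. Banelli, "Information bottleneck meets quantization: Finite rate analysis and optimal designs," arXiv:2606.10869, 2026.

[11] D. P. Palomar and S. Barbarossa, "Designing MIMO communication systems: Constellation choice and linear transceiver design," *IEEE Trans. Signal Process.*, vol. 53, no. 10, 2005.

[12] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, no. 3, 1949.

[13] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Math. Oper. Res.*, vol. 17, no. 1, 1992.

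[14] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[16] M. R. Garey, R. E. Tarjan, and G. T. Wilfong, "One-processor scheduling with symmetric earliness and tardiness penalties," *Math. Oper. Res.*, vol. 13, no. 2, 1988.
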